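\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\w}{\bs{w}}
\newcommand{\x}{\bs{x}}
\newcommand{\z}{\bs{z}}
\newcommand{\wstar}{\bs{w}_\star}
\newcommand{\what}{\hat{\bs{w}}}
\newcommand{\prox}{\mathcal{P}_{Vg}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\sign}{sign}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

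\title{A Short Proof of the Exact Asymptotics of\\ Regularized Adversarial Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The test errors of an adversarially trained linear classifier depend on both the norm of the attack and the norm of the regularizer. For high-dimensional Gaussian data, Vilucchio, Tsilivis, Loureiro and Kempe described this dependence exactly, through eight self-consistent equations. We give a short, self-contained proof of their result, for $\ell_p$ and Mahalanobis norms at once. Gordon's inequality and weak compactness in $L^2$ show that the training problem converges to a convex program over two random variables. The equations are the optimality conditions of this program, and their solution is unique by the equality case of Cauchy--Schwarz. The argument needs no scalar min-max problem, no exponential concentration, and no smoothness, strict convexity or growth condition on the loss. It also determines exactly when the equations are solvable.
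\end{abstract}

\section{Introduction}

Adversarial training, or \emph{robust empirical risk minimization} (RERM), fits a model to the worst perturbation of each training point \cite{GSS,Madry}. Even for linear classifiers, its outcome depends on how the regularizer is matched to the attack. Vilucchio, Tsilivis, Loureiro and Kempe \cite{VTLK} quantified this when the sample size is proportional to the dimension. Their main theorem says that three summary statistics of the estimator converge, that they determine the standard and robust errors, and that their limits are the unique solution of an explicit system.

The proof in \cite{VTLK} is a reduction to the general theory of Loureiro et al.\ \cite{Lou}. It frees the dual norm of the weights with a multiplier, exchanges minima and maxima, and differentiates a min-max problem in eight scalar variables. That problem, the concentration of the estimator and the final form of the equations are imported from Lemma~11, Theorem~5 and Appendix~C.2 of \cite{Lou}. Some cases need more work still. The growth condition of \cite{Lou} excludes the exponential loss, and concentration of Lipschitz observables does not control a dual norm of exponent larger than two.

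Here we do not reduce the problem to scalars. We regard the vector of weights and the vector of margins as two random variables, by evaluating each at a random coordinate, and pass to the limit in $L^2$. Our \textbf{main contributions} are as follows.
\begin{enumerate}
\item We prove the exact asymptotics of \cite{VTLK} (Theorems 3.1--3.4 there and here), including existence and uniqueness for the equations. Apart from textbook analysis and probability, the only input is Gordon's inequality for finite Gaussian arrays.
\item We show that the equations are solvable precisely outside two degenerate regimes, which \cite{VTLK} leaves implicit. In one there is no regularization and the limiting problem is robustly separable. In the other the estimator tends to zero. The theorem is thus proved in every case in which it can hold.
\end{enumerate}
Numbering and comparisons refer to the October 2024 arXiv version of \cite{VTLK}.

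\subsection*{Further Related Work}

\paragraph{Exact asymptotics:} Gordon's inequality \cite{Gor85,Gor88} is two-sided for convex problems, as shown by Stojnic \cite{Sto} and by Thrampoulidis, Oymak and Hassibi \cite{TOH}. Our Lemma~\ref{lem:gordon} is a special case of their result, which we reprove. The usual reduction to scalars, and the use of convexity to localize the minimizer, are developed in \cite{TAH}. Earlier applications to adversarial classification include \cite{JS,TPT,Tan}.

\paragraph{Convex programs over random variables:} The idea of studying self-consistent equations through a convex program in a Hilbert space is due to Montanari, Ruan, Sohn and Yan \cite{MRSY}; see also \cite{LS,CMW}. Closest to our argument are two papers of Bellec and Koriyama. They prove existence and uniqueness for regression with Lipschitz losses \cite{BK}, and for unregularized single-index models with differentiable, strictly convex losses \cite{KB}. Our ball constraint, and the construction of a solution from Lagrange multipliers, follow their approach. Their results do not cover regularized classification, where uniqueness is often assumed \cite[Remark~9]{KEMS}. Kur et al.\ \cite{KRDM} pass from Gordon's auxiliary problem to a population program for minimum-norm interpolation. Our passage to the limit follows the standard pattern of $\Gamma$-convergence \cite{DM}. What we add is a single program for the robust problem, used both to solve the equations and to take the limit, and a uniqueness argument that allows loss and penalty to be piecewise linear.

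\section{Setting Specification}

Given a teacher $\wstar\in\RR^d$, we observe $n$ independent pairs $(\x_i,y_i)\in\RR^d\times\{\pm1\}$, with Gaussian $\x_i$ and $y_i\sim P_{\rm out}(\cdot\mid\langle\wstar,\x_i\rangle/\sqrt d)$. The channel $P_{\rm out}$ is arbitrary. As in \cite{VTLK}, the closed forms for the errors concern the probit channel, where $y=\sign(z_\star+\tau\eta)$ on input $z_\star$, with $\eta\sim\mathcal N(0,1)$ and $\tau\ge0$.

The classifier is $\x\mapsto\sign\langle\w,\x\rangle$. Its \emph{generalization error} $E_{\rm gen}(\w)$ is the probability of misclassifying a fresh sample. Its \emph{robust error} $E_{\rm rob}(\w)$ is the probability that some perturbation of that sample, of norm at most $\varepsilon_d$, is misclassified. The \emph{boundary error} is $E_{\rm bnd}=E_{\rm rob}-E_{\rm gen}$.

\subsection{Robust Regularized Empirical Risk Minimization}

The estimator $\what$ is any minimizer of
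\begin{equation}\label{eq:risk}
\mathcal L(\w)=\sum_{i=1}^n\max_{\|\bs\delta_i\|\le\varepsilon_d}
g\Big(y_i\frac{\langle\w,\x_i+\bs\delta_i\rangle}{\sqrt d}\Big)+\lambda\,\mathrm{reg}(\w),
\end{equation}
where $\lambda\ge0$ and $g:\RR\to[0,\infty)$ is convex and non-increasing. We suppose that $g(0)>\inf g$, since otherwise $\w=0$ minimizes \eqref{eq:risk} for every dataset.

\section{Exact Asymptotics of Robust ERM}

\subsection{Results for $\ell_p$ norms}

\begin{assumption}[High-dimensional limit]\label{a:limit}
$n,d\to\infty$ with $n/d\to\alpha\in(0,\infty)$.
\end{assumption}

\begin{assumption}[$\ell_p$ norms]
Attacks are measured in $\ell_p$ with $p\in(1,\infty]$, and $s=p^\star\in[1,\infty)$ is the dual exponent. The regularizer is $\mathrm{reg}(\w)=\|\w\|_r^r$ with $r\in[1,\infty)$.
\end{assumption}

\begin{assumption}[Scaling of the attack]
$\varepsilon_d\,d^{1/s-1/2}\to\varepsilon\in(0,\infty)$. For training without attack, see Remark~\ref{rem:zero}.
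\end{assumption}

\begin{assumption}[Data distribution]\label{a:data}
$\x_i\sim\mathcal N(0,\mathrm{Id}_d)$, and the entries of $\wstar$ are i.i.d.\ with a law $P_w$ of second moment $\rho\in(0,\infty)$.
\end{assumption}

The limit is described by four independent random variables $\Theta,T,\xi,h$. Here $\xi,h$ are standard Gaussian, $\sqrt\rho\,\Theta\sim P_w$, and $T=yz_\star/\sqrt\rho$ with $z_\star\sim\mathcal N(0,\rho)$ and $y\sim P_{\rm out}(\cdot\mid z_\star)$. They are defined on a space $\Omega$ that also carries an independent uniform variable, and $\|\cdot\|$ applied to a random variable is the norm of $L^2(\Omega)$. The weights $A,B$ below equal $1$ until Section~\ref{sec:maha}.

\begin{definition}[Limiting program]\label{def:program}
For $X=(W,Z,a,\sigma,\nu)\in L^2\times L^2\times\RR^3$, write
\[
W^\perp=W-a\Theta,\qquad Y=aT+\sigma h-\nu,\qquad b=\E[\xi W^\perp],\qquad S(X)=(a,\sigma,\nu).
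\]
The limiting program is to minimize $J(X)=\lambda\E|AW|^r+\alpha\E g(Z)$ over the convex cone $\C$ defined by
\begin{equation}\label{eq:cone}
\E[\Theta W]=a,\qquad \|W^\perp\|\le\sigma,\qquad
\varepsilon\|BW\|_{L^s}\le\nu,\qquad \sqrt\alpha\,\|Z-Y\|\le b .
\end{equation}
The problem is \emph{interpolating} if some nonzero $X\in\C$ has $\lambda W=0$ and $Z\ge0$. It is \emph{collapsed} if it is not interpolating and $X=0$ is a minimizer. Otherwise it is \emph{regular}.
\end{definition}

One should think of $W$ as a typical weight and of $Z$ as a typical robust training margin. Note that
\begin{equation}\label{eq:Wzero}
X\in\C,\ W=0\quad\Longrightarrow\quad a=0,\quad Z=\sigma h-\nu,\quad \sigma,\nu\ge0 .
\end{equation}
Hence a problem with $\lambda>0$ is never interpolating. Section~\ref{sec:when} gives an explicit test for regularity.

\begin{theorem}[Limiting errors for $\ell_p$ norms]\label{thm:errors}
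Suppose that Assumptions \ref{a:limit}--\ref{a:data} hold and the problem is regular. Then \eqref{eq:risk} has a minimizer with probability tending to one. In probability, and uniformly over minimizers,
\[
\tfrac1d\langle\wstar,\what\rangle\to m^\star,\qquad
\tfrac1d\|\what\|_2^2\to q^\star,\qquad
\tfrac1d\|\what\|_s^s\to P^\star
\]
for deterministic $m^\star,q^\star,P^\star$. For the probit channel,
\begin{align}
E_{\rm gen}(\what)&\to\frac1\pi\arccos\frac{m^\star}{\sqrt{(\rho+\tau^2)q^\star}},\label{eq:gen}\\
E_{\rm bnd}(\what)&\to\int_0^{\varepsilon(P^\star)^{1/s}/\sqrt{q^\star}}
\erfc\bigg(\frac{-m^\star u/\sqrt{q^\star}}{\sqrt{2(\rho+\tau^2-(m^\star)^2/q^\star)}}\bigg)
\frac{e^{-u^2/2}}{\sqrt{2\pi}}\,du,\label{eq:bnd}
\end{align}
and $E_{\rm rob}(\what)$ tends to the sum of these limits.
\end{theorem}

To identify the limits, let $\prox(t)=\argmin_z\{g(z)+(z-t)^2/(2V)\}$ and $f(t)=(\prox(t)-t)/V$, and define
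\begin{align*}
\mathcal Z_0(y,\omega,v)&=\E_{z\sim\mathcal N(\omega,v)}P_{\rm out}(y\mid z),&
f_g(y,\omega)&=y\,f(y\omega-\varepsilon P^{1/s}),\\
\mathcal Z_{\rm w}(\gamma,\Lambda)&=\E_{w\sim P_w}e^{\gamma w-\Lambda w^2/2},&
f_w(\gamma)&=\argmin_u\{\varphi(u)-\gamma u\},
\end{align*}
where
\begin{equation}\label{eq:phi}
\varphi(u)=\lambda|Au|^r+\hat P|Bu|^s+\tfrac12\hat Vu^2 .
\end{equation}

\begin{theorem}[Self-consistent equations for $\ell_p$ norms]\label{thm:eqs}
Under Assumptions \ref{a:limit}--\ref{a:data}, consider the system
\begin{equation}\label{eq:system}
\begin{cases}
\hat m=\alpha\,\E_\xi\sum_y\partial_\omega\mathcal Z_0\,f_g\\
\hat q=\alpha\,\E_\xi\sum_y\mathcal Z_0\,f_g^2\\
\hat V=-\alpha\,\E_\xi\sum_y\mathcal Z_0\,\partial_\omega f_g\\
\hat P=\frac{\alpha\varepsilon}{s}P^{-1/p}\,\E_\xi\sum_y\mathcal Z_0\,yf_g
\end{cases}
\qquad
\begin{cases}
m=\E_\xi[\partial_\gamma\mathcal Z_{\rm w}\,f_w]\\
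q=\E_\xi[\mathcal Z_{\rm w}\,f_w^2]\\
V=\E_\xi[\mathcal Z_{\rm w}\,\partial_\gamma f_w]\\
P=\E_\xi[\mathcal Z_{\rm w}\,|f_w|^s]
\end{cases}
\end{equation}
on its natural domain $q>m^2/\rho$, $\ V,P,\hat q,\hat V>0$, $\ \hat P\ge0$. The functions are evaluated as $\mathcal Z_0(y,m\xi/\sqrt q,\rho-m^2/q)$, $f_g(y,\sqrt q\,\xi)$, $\mathcal Z_{\rm w}(\hat m\xi/\sqrt{\hat q},\hat m^2/\hat q)$ and $f_w(\sqrt{\hat q}\,\xi)$.

If the problem is regular, the system has exactly one solution, and this solution has $(m,q,P)=(m^\star,q^\star,P^\star)$. If the problem is not regular, the system has no solution. In the collapsed case, $\|\what\|_2^2/d\to0$ in probability.
\end{theorem}

\begin{remark}
We have corrected some misprints in the statement of \cite{VTLK}. The scaling of $\varepsilon_d$, the meaning of $\rho$ as a second moment, and the arguments of $\mathcal Z_{\rm w}$ and $f_w$ are those of the replica computation in that paper. The factor $1/s$ in $\hat P$, printed there as $s$, comes from differentiating $P^{1/s}$. In the last equation we have written the derivative of the Moreau envelope as $|f_w|^s$.
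\end{remark}

\begin{remark}\label{rem:zero}
If there is no attack, $P$ enters neither the errors nor the other equations. Statements and proofs then hold with $P$ deleted, $\hat P=0$, and $\varepsilon\|BW\|_{L^s}$ read as $0$.
\end{remark}

\subsection{Results for Mahalanobis norms}\label{sec:maha}

\begin{assumption}[Mahalanobis norms and structured data]\label{a:maha}
The matrices $\bs\Sigma_x,\bs\Sigma_\delta,\bs\Sigma_w$ are positive definite. We have $\x_i\sim\mathcal N(0,\bs\Sigma_x)$ and $\mathrm{reg}(\w)=\frac12\w^\top\bs\Sigma_w\w$. The attack norm is $(\bs\delta^\top\bs\Sigma_\delta\bs\delta)^{1/2}$, and $\varepsilon_d\to\varepsilon\in(0,\infty)$.
\end{assumption}

\begin{assumption}[Convergence of spectra]\label{a:spectra}
The matrices $\bs\Sigma_x,\bs\Sigma_\delta^{-1},\bs\Sigma_w$ share an orthonormal eigenbasis, with eigenvalues $\omega_j,\zeta_j,\chi_j$. Let $\bar\theta_j$ be the coordinates of $\bs\Sigma_x\wstar$ in this basis. In probability, the empirical law of $(\bar\theta_j,\omega_j,\zeta_j,\chi_j)$ tends weakly to a law $\mu$ on $\RR\times(0,\infty)^3$, and $\wstar^\top\bs\Sigma_x\wstar/d\to\rho=\E_\mu[\bar\theta^2/\omega]\in(0,\infty)$.
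\end{assumption}

Definition~\ref{def:program} now applies with $p=r=s=2$ and
\begin{equation}\label{eq:weights}
\Theta=\bar\theta/\sqrt{\rho\omega},\qquad A^2=\chi/(2\omega),\qquad B^2=\zeta/\omega,
\end{equation}
where $(\bar\theta,\omega,\zeta,\chi)\sim\mu$ is independent of $(T,\xi,h)$.

\begin{theorem}[Limiting errors for Mahalanobis norms]\label{thm:errorsM}
Under Assumptions \ref{a:limit}, \ref{a:maha} and \ref{a:spectra}, Theorem~\ref{thm:errors} holds with $s=2$ for the statistics
$\wstar^\top\bs\Sigma_x\what/d$, $\ \what^\top\bs\Sigma_x\what/d$ and $\what^\top\bs\Sigma_\delta^{-1}\what/d$.
\end{theorem}

\begin{theorem}[Self-consistent equations for Mahalanobis norms]\label{thm:eqsM}
Under the same assumptions and for the same statistics, Theorem~\ref{thm:eqs} holds with the right block of \eqref{eq:system} replaced by
\begin{equation}\label{eq:systemM}
m=\E_\mu\frac{\hat m\bar\theta^2}{D},\qquad
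q=\E_\mu\frac{\omega(\hat m^2\bar\theta^2+\hat q\omega)}{D^2},\qquad
V=\E_\mu\frac{\omega}{D},\qquad
P=\E_\mu\frac{\zeta(\hat m^2\bar\theta^2+\hat q\omega)}{D^2},
\end{equation}
where $D=\lambda\chi+\hat V\omega+2\hat P\zeta$.
\end{theorem}

\begin{remark}
These are the limits of the trace formulas in Appendix~A of \cite{VTLK}, where $\bs\Sigma_\delta$ stands for the matrix of the dual norm. We have normalized $\varepsilon_d$, $\bar\theta$ and $\hat P$ so that the left block of \eqref{eq:system} is unchanged. Assumption~\ref{a:spectra} spells out how we read the convergence of spectra: limiting eigenvalues are positive, and no part of $\rho$ is lost in the limit.
\end{remark}

All four theorems are proved together in Appendix~\ref{app:main}. There are three steps. A solution of the equations gives the unique minimizer of the limiting program (Lemma~\ref{lem:unique}). A nonzero minimizer gives a solution (Lemma~\ref{lem:exist}). The statistics of $\what$ converge to those of the minimizer (Lemma~\ref{lem:conv}).

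\section{When Are the Equations Solvable?}\label{sec:when}

For the usual losses, regularity is an explicit bound on the attack strength.

\begin{proposition}\label{prop:threshold}
Under Assumptions \ref{a:limit}--\ref{a:data}, let $\lambda>0$ and let $g$ be differentiable at $0$. Put $\ell=\lambda/(\alpha|g'(0)|)$ if $r=1$, and $\ell=0$ if $r>1$. The problem is regular if and only if
\[
\varepsilon<\big\|(|R|-\ell)_+\big\|_{L^p},\qquad\text{where }R=\E[T]\,\Theta+\xi/\sqrt\alpha .
\]
\end{proposition}

The proof is in Appendix~\ref{app:threshold}, and the theorems do not depend on it. Since $R$ is unbounded, $\ell_\infty$ training with $\lambda>0$ and the logistic, hinge or exponential loss is always regular. For $p=2$, $r>1$ and noiseless labels, the estimator collapses exactly when $\varepsilon^2\ge2/\pi+1/\alpha$. A non-degeneracy condition therefore cannot be omitted from Theorem~\ref{thm:eqs}. A similar zero-solution threshold is known in adversarial regression \cite{RZBS}.

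\section{Conclusion}

The high-dimensional limit of regularized adversarial training is the convex program of Definition~\ref{def:program}. Convergence of the summary statistics, the self-consistent equations and their unique solvability all follow from it. The attack contributes a single convex constraint, which is why all norms are handled together. Because the proof uses compactness, it gives no rate of convergence; the theorems of \cite{VTLK} assert none. Rates under equally weak assumptions would be a natural next step.

\begin{thebibliography}{99}\small
\bibitem{BK} P.~C. Bellec and T.~Koriyama. Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv:2312.13254, 2023.
\bibitem{CMW} M.~Celentano, A.~Montanari and Y.~Wei. The Lasso with general Gaussian designs with applications to hypothesis testing. \emph{Ann. Statist.} 51(5):2194--2220, 2023.
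\bibitem{DM} G.~Dal Maso. \emph{An Introduction to $\Gamma$-Convergence}. Birkh\"auser, 1993.
\bibitem{GSS} I.~Goodfellow, J.~Shlens and C.~Szegedy. Explaining and harnessing adversarial examples. \emph{ICLR}, 2015.
\bibitem{Gor85} Y.~Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} 50(4):265--289, 1985.
\bibitem{Gor88} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\RR^n$. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, 1988.
\bibitem{JS} A.~Javanmard and M.~Soltanolkotabi. Precise statistical analysis of classification accuracies for adversarial training. arXiv:2010.11213, 2020.
\bibitem{KEMS} G.~Karpel, I.~Evron, R.~Meir and D.~Soudry. Continual classification beyond the kernel regime: harnessing the sparsity bias of L2 regularization in diagonal linear networks. arXiv:2611.06759, 2026.
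\bibitem{KB} T.~Koriyama and P.~C. Bellec. Phase transitions for the existence of unregularized M-estimators in single index models. \emph{ICML}, 2025. arXiv:2501.03163.
\bibitem{KRDM} G.~Kur, I.~Rugina, C.~C.~J. Domin\'e and M.~Mondelli. Grokking through the lens of minimum-norm interpolation. arXiv:2609.38453, 2026.
\bibitem{LS} T.~Liang and P.~Sur. A precise high-dimensional asymptotic theory for boosting and minimum-$\ell_1$-norm interpolated classifiers. \emph{Ann. Statist.} 50(3):1669--1695, 2022.
\bibitem{Lou} B.~Loureiro, C.~Gerbelot, H.~Cui, S.~Goldt, F.~Krzakala, M.~M\'ezard and L.~Zdeborov\'a. Learning curves of generic features maps for realistic datasets with a teacher-student model. \emph{NeurIPS}, 2021. arXiv:2102.08127.
\bibitem{Madry} A.~Madry, A.~Makelov, L.~Schmidt, D.~Tsipras and A.~Vladu. Towards deep learning models resistant to adversarial attacks. \emph{ICLR}, 2018.
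\bibitem{MRSY} A.~Montanari, F.~Ruan, Y.~Sohn and J.~Yan. The generalization error of max-margin linear classifiers: high-dimensional asymptotics in the overparametrized regime. arXiv:1911.01544, 2019.
\bibitem{RZBS} A.~H. Ribeiro, D.~Zachariah, F.~Bach and T.~B. Sch\"on. Regularization properties of adversarially-trained linear regression. \emph{NeurIPS}, 2023.
\bibitem{Sto} M.~Stojnic. A framework to characterize performance of LASSO algorithms. arXiv:1303.7291, 2013.
\bibitem{TPT} H.~Taheri, R.~Pedarsani and C.~Thrampoulidis. Asymptotic behavior of adversarial training in binary classification. arXiv:2010.13275, 2020.
\bibitem{Tan} K.~Tanner, M.~Vilucchio, B.~Loureiro and F.~Krzakala. A high dimensional statistical model for adversarial training: geometry and trade-offs. arXiv:2402.05674, 2024.
\bibitem{TAH} C.~Thrampoulidis, E.~Abbasi and B.~Hassibi. Precise error analysis of regularized M-estimators in high dimensions. \emph{IEEE Trans. Inform. Theory} 64(8):5592--5628, 2018.
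\bibitem{TOH} C.~Thrampoulidis, S.~Oymak and B.~Hassibi. The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837, 2014.
\bibitem{VTLK} M.~Vilucchio, N.~Tsilivis, B.~Loureiro and J.~Kempe. On the geometry of regularization in adversarial training: high-dimensional asymptotics and generalization bounds. arXiv:2410.16073, 2024. Published in \emph{Trans. Mach. Learn. Res.}, 2026.
\end{thebibliography}

\appendix
\section*{\LARGE Appendix}

\section{Sharp High-dimensional Asymptotics}\label{app:main}

We begin with the one result that we import, and the form in which we use it. Throughout, $|\cdot|$ applied to a vector is the Euclidean norm.

\begin{theorem}[Gordon \cite{Gor85}]\label{thm:gordon}
Let $(\Phi_{ij})$ and $(\Psi_{ij})$ be finite centered Gaussian arrays such that $\E\Phi_{ij}\Phi_{kl}\ge\E\Psi_{ij}\Psi_{kl}$, with equality whenever $i=k$. For any constants $c_{ij}$, the variable $\min_i\max_j(\Phi_{ij}+c_{ij})$ stochastically dominates $\min_i\max_j(\Psi_{ij}+c_{ij})$.
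\end{theorem}

Taking finer and finer nets extends this to continuous processes on a product of two compact sets.

\begin{lemma}\label{lem:gordon}
Let $\bs G\in\RR^{n\times d}$, $\bs h\in\RR^n$ and $\bs\xi\in\RR^d$ have independent standard Gaussian entries. For $K\subset\RR^d\times\RR^n$, define the events
\[
\mathsf H(K)=\{\exists(\bs v,\bs e)\in K:\ \bs e=\bs G\bs v\},\qquad
\mathsf H'(K)=\{\exists(\bs v,\bs e)\in K:\ \big|\bs e-|\bs v|\bs h\big|\le\langle\bs\xi,\bs v\rangle\}.
\]
\begin{enumerate}
\item[(i)] If $K$ is a countable union of compact sets, then $\PP(\mathsf H(K))\le2\PP(\mathsf H'(K))$.
\item[(ii)] If $K$ is compact and convex, then $\PP(\mathsf H(K)^c)\le2\PP(\mathsf H'(K)^c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By monotone convergence we may take $K$ compact, and we may assume it is nonempty. Let $\gamma$ be a further independent standard Gaussian. For $(\bs v,\bs e)\in K$ and unit $\bs u\in\RR^n$, set
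\[
\Phi=\langle\bs u,\bs G\bs v-\bs e\rangle+\gamma|\bs v|,\qquad
\Psi^\pm=\langle\bs u,|\bs v|\bs h-\bs e\rangle\pm\langle\bs\xi,\bs v\rangle .
\]
The means agree. The covariance of $\Phi$ exceeds that of $\Psi^\pm$ by $(1-\langle\bs u,\bs u'\rangle)(|\bs v||\bs v'|-\langle\bs v,\bs v'\rangle)\ge0$, which vanishes if $\bs u=\bs u'$ or $\bs v=\bs v'$. So Theorem~\ref{thm:gordon} applies with the two indices in either order.

(i) On $\mathsf H(K)\cap\{\gamma\le0\}$ we have $\min_K\max_{\bs u}\Phi\le0$. The event $\min_K\max_{\bs u}\Psi^-\le0$ is $\mathsf H'(K)$.

(ii) On $\mathsf H(K)^c$, a hyperplane strictly separates $0$ from the compact convex set $\{\bs G\bs v-\bs e:(\bs v,\bs e)\in K\}$. If also $\gamma\le0$, this gives $\min_{\bs u}\max_K\Phi<0$. The event $\min_{\bs u}\max_K\Psi^+<0$ excludes $\mathsf H'(K)$.
\end{proof}

\subsection{Notations and Preliminary Facts}

The map $\prox$ is characterized by $-f(t)\in\partial g(\prox(t))$, and both $\prox$ and $\mathrm{id}-\prox$ are non-decreasing and $1$-Lipschitz. Thus $f$ is non-negative, non-increasing and Lipschitz. Moreover $f(0)>0$, because $0$ does not minimize $g$, and $f(+\infty)=0$, because $g$ is bounded below. For $\hat V>0$, the map $f_w$ is Lipschitz in $\gamma$ and jointly continuous in $(\gamma,A,B)$. Comparing each minimum with the value at $0$ gives
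\begin{equation}\label{eq:growth}
g(\prox(t))\le g(0)+t^2/(2V),\qquad \varphi(f_w(\gamma))\le2\gamma^2/\hat V .
\end{equation}
Since $|T|$ is half-normal, $T$ has a density. If $\sigma>0$, the pair $(T,Y)$ therefore has a joint density, and the density of $Y$ is positive everywhere.

\begin{lemma}[Compactness]\label{lem:compact}
Define $\C_k,J_k$ as in Definition~\ref{def:program} from data such that $\alpha_k\to\alpha$, $(\Theta_k,T_k,\xi_k,h_k)\to(\Theta,T,\xi,h)$ in $L^2$, and $(A_k,B_k)\to(A,B)$ in probability. If $X_k\in\C_k$ and $S(X_k)$ is bounded, then along a subsequence $X_k$ converges weakly to some $X\in\C$, and $J(X)\le\liminf J_k(X_k)$.
\end{lemma}

\begin{proof}
By \eqref{eq:cone}, $W_k$ and $Z_k$ are bounded in $L^2$, so a subsequence of $X_k$ has a weak limit $X$. Along it, $Y_k\to Y$ strongly, $\E[\Theta_kW_k]\to\E[\Theta W]$ and $b_k\to b$. The functionals $\|\cdot\|$, $\E g(\cdot)$, $\|A\cdot\|_{L^r}$ and $\|B\cdot\|_{L^s}$ are convex, and lower semicontinuous on $L^2$ by Fatou's lemma. Hence they are weakly lower semicontinuous. It remains to account for the varying weights. For $0<\eta<1$ we have $\PP(B_k\ge\eta B)\to1$, so $W_k\mathbf 1\{B_k\ge\eta B\}$ also tends weakly to $W$. This gives $\liminf\|B_kW_k\|_{L^s}\ge\eta\|BW\|_{L^s}$. Let $\eta\to1$, and argue in the same way for $A_k$.
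\end{proof}

\subsection{Rewriting of the Self-Consistent Equations}

Change variables to $a=m/\sqrt\rho$, $\sigma=\sqrt{q-a^2}$, $\nu=\varepsilon P^{1/s}$, $\hat a=\sqrt\rho\,\hat m$ and $\hat\sigma=\sqrt{\hat q}$. With $Y=aT+\sigma h-\nu$, put
\begin{equation}\label{eq:WZ}
\Gamma=\hat a\Theta+\hat\sigma\xi,\qquad W=f_w(\Gamma),\qquad U=f(Y),\qquad Z=\prox(Y)=Y+VU .
\end{equation}
In both settings, the self-consistent equations are equivalent to
\begin{align}
a&=\E[\Theta W],&\sigma&=\|W^\perp\|,&V\hat\sigma&=\E[\xi W],&P&=\E|BW|^s,\label{eq:prior}\\
\hat a&=\alpha\E[TU]+\hat Va,&\hat\sigma^2&=\alpha\E U^2,&\hat V\sigma&=-\alpha\E[hU],&
\hat P&=\tfrac{\alpha\varepsilon}{s}P^{1/s-1}\E U.\label{eq:channel}
\end{align}

\paragraph{Prior equations.} Inside $\mathcal Z_{\rm w}$, the exponential is the likelihood ratio that shifts $\xi$ by $\hat mw/\hat\sigma$, and $\partial_\gamma$ brings down a factor $w$. The right block of \eqref{eq:system} thus reads $m=\sqrt\rho\,\E[\Theta W]$, $q=\E W^2$, $V=\E f_w'(\Gamma)$ and $P=\E|BW|^s$. Under \eqref{eq:weights} we have $f_w(\gamma)=\omega\gamma/D$, and the same four identities are \eqref{eq:systemM}. Gaussian integration by parts turns them into \eqref{eq:prior}.

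\paragraph{Channel equations.} Let $(z_\star,z)$ be centered Gaussian with variances $\rho,q$ and covariance $m$, and let $y\sim P_{\rm out}(\cdot\mid z_\star)$. Then $(yz_\star,yz)$ has the law of $(\sqrt\rho\,T,aT+\sigma h)$. The factor $\mathcal Z_0$ is the conditional probability of $y$ given $z=\sqrt q\,\xi$, while $f_g=yU$ and $\partial_\omega f_g=f'(Y)$. Differentiating $\mathcal Z_0$ in $\omega$ inserts the Gaussian score
\[
\frac{z_\star-mz/q}{\rho-m^2/q}=\frac{y}{\sqrt\rho}\Big(T-\frac a\sigma h\Big).
\]
Together with $\E[hU]=\sigma\E f'(Y)$, this turns the left block of \eqref{eq:system} into \eqref{eq:channel}.

\subsection{Uniqueness}

\begin{lemma}\label{lem:unique}
Given a solution of \eqref{eq:prior}--\eqref{eq:channel}, the point $X=(W,Z,a,\sigma,\nu)$ defined by \eqref{eq:WZ} is the unique minimizer of $J$ on $\C$. The equations have at most one solution.
\end{lemma}

\begin{proof}
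The equations show that $X$ satisfies \eqref{eq:cone} with equalities, and $J(X)<\infty$ by \eqref{eq:growth}. Let $X'\in\C$ have $J(X')<\infty$, and put $\hat\nu=\alpha\E U>0$.

\emph{Step 1: $X$ is a minimizer.} By its optimality condition, $W$ minimizes $\lambda|Au|^r+\hat P|Bu|^s-(\Gamma-\hat VW)u$ pointwise. Compare it with $W_t=(1-t)W+tW'$ and take expectations. Bound the first term by convexity and the second by $\|BW_t\|_{L^s}\le(1-t)P^{1/s}+t\|BW'\|_{L^s}$. Dividing by $t$ and letting $t\downarrow0$, we get
\begin{align*}
\lambda\E|AW'|^r-\lambda\E|AW|^r+\hat\nu\big(\varepsilon\|BW'\|_{L^s}-\nu\big)
&\ge\E[(\Gamma-\hat VW)(W'-W)]\\
&=\alpha\E[TU](a'-a)+\hat\sigma(b'-b)-\hat V\big(\E[W^\perp W'^\perp]-\sigma^2\big).
\end{align*}
The equality uses $\Gamma-\hat VW=\alpha\E[TU]\Theta+\hat\sigma\xi-\hat VW^\perp$. Next, $\Delta=g(Z')-g(Z)+U(Z'-Z)$ is non-negative, because $-U\in\partial g(Z)$. Writing $Z'-Z=(Z'-Y')-VU+(Y'-Y)$ and using \eqref{eq:channel},
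\[
\alpha\E[U(Z'-Z)]=\alpha\E[U(Z'-Y')]-\hat\sigma b+\alpha\E[TU](a'-a)-\hat V\sigma(\sigma'-\sigma)-\hat\nu(\nu'-\nu).
\]
Combining the two displays gives
\begin{equation}\label{eq:gap}
\begin{split}
J(X')-J(X)\ge{}&\alpha\E\Delta+\big(\hat\sigma b'-\alpha\E[U(Z'-Y')]\big)\\
&+\hat V\big(\sigma\sigma'-\E[W^\perp W'^\perp]\big)+\hat\nu\big(\nu'-\varepsilon\|BW'\|_{L^s}\big).
\end{split}
\end{equation}
All four terms are non-negative, by \eqref{eq:cone} and Cauchy--Schwarz.

\emph{Step 2: there is no other minimizer.} If $J(X')=J(X)$, all four terms vanish. So there are constants $c,V'\ge0$ with
\[
\Delta=0,\qquad Z'=Y'+V'U,\qquad W'^\perp=cW^\perp,\quad\sigma'=c\sigma,\qquad\nu'=\varepsilon\|BW'\|_{L^s}.
\]
Let $N$ consist of $0$ and of all $u$ such that $g$ has slope $-u$ on an interval of positive length. This set is countable. Put $I=\{t>0:f(t)\notin N\}$. The Lipschitz map $f$ sends $I$ onto a set containing $(0,f(0))\setminus N$, so $I$ has positive Lebesgue measure.

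The identity $\Delta=0$ says that $g$ has slope $-U$ between $Z$ and $Z'$. Hence $Z'=Z$ almost surely on $\{Y\in I\}$, that is,
\[
(a'-ca)T+(c-1)Y+(c\nu-\nu')+(V'-V)f(Y)=0 .
\]
Since $(T,Y)$ has a joint density, $a'=ca$. Then $W'=cW$, and so $\nu'=c\nu$. What remains is $1-c=(V'-V)f(t)/t$ for almost every $t\in I$. But $f(t)/t$ is strictly decreasing on $I$. Therefore $V'=V$, $c=1$ and $X'=X$.

\emph{Step 3: $X$ determines the solution.} It determines $m,q,P$. As $Y$ has a positive density, $Z=\prox(Y)$ determines the continuous map $\prox$. Choose $z$ at which $g'(z)$ exists and is nonzero. Its only preimage under $\prox$ is $z+Vg'(z)$, which determines $V$. The remaining unknowns are given by \eqref{eq:channel}.
\end{proof}

\subsection{Existence}

\begin{lemma}\label{lem:exist}
Suppose the problem is not interpolating. Then $J$ has a minimizer on $\C$, and every nonzero minimizer arises through \eqref{eq:WZ} from a solution of \eqref{eq:prior}--\eqref{eq:channel}.
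\end{lemma}

\begin{proof}
\emph{Step 1: a minimizer exists.} By Lemma~\ref{lem:compact} with constant data, it suffices to show that $S$ is bounded on $\{X\in\C:J(X)\le J(0)\}$. Suppose that $|S(X_k)|\to\infty$ in this set. Then $X_k/|S(X_k)|$ has a weak limit point $X\in\C$ with $|S(X)|=1$. Convexity and lower semicontinuity give $J(tX)\le J(0)$ for all $t>0$. As $g(-\infty)=\infty$, this forces $\lambda W=0$ and $Z\ge0$, which is excluded.

Now let $X\ne0$ be a minimizer. Then $W\ne0$. Indeed, otherwise \eqref{eq:Wzero} and Jensen's inequality give $\E g(Z)\ge g(-\nu)\ge g(0)$. The first inequality is strict if $\sigma>0$, since $g$ is not affine. The second is strict if $\nu>0$, since $0$ does not minimize $g$.

\emph{Step 2: multipliers.} Take $W_0=\xi\mathbf 1\{A,B\le M\}$ with $M$ large, $a_0=0$, and $\sigma_0,\nu_0$ large. Then take $Z_0=\max(Y_0,-M')$ with $M'$ large. This point of $\C$ has finite cost and satisfies the three inequalities strictly, and these two properties survive a small change of $a_0$. The optimal value is therefore finite under all small shifts of the four constraints. It is convex in the shifts, so it has a subgradient at $0$. This gives $\kappa\in\RR$ and $\beta,\hat\nu,\hat\sigma\ge0$ such that $X$ minimizes
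\[
\mathcal H=J+\kappa(a-\E[\Theta W])+\beta(\|W^\perp\|-\sigma)+\hat\nu(\varepsilon\|BW\|_{L^s}-\nu)+\hat\sigma(\sqrt\alpha\|Z-Y\|-\E[\xi W])
\]
among all points where $J$ and $\|BW\|_{L^s}$ are finite. Each constraint with a positive multiplier is tight.

We have $\hat\sigma>0$. Otherwise varying $\sigma$, $\nu$ and then $a$ shows that all multipliers vanish. Then $X$ minimizes $J$ without constraints, so $\lambda W=0$ and $Z\in\argmin g\subset(0,\infty)$, which is excluded.

Also, $\sigma=0$ implies $\beta=0$. In that case $W=a\Theta$ with $a\ne0$, so $b=0$ and $Z=aT-\nu$. Thus $g$ is almost surely differentiable at $Z$, and $Z$ is independent of $h$. Let $E=\{|T|,|h|\le M\}$, so that $\E[g'(Z)h\mathbf 1_E]=0$. Moving $(Z,\sigma)$ to $(Z+th\mathbf 1_E,t)$ with $t\downarrow0$ changes $\mathcal H$ by $t(\hat\sigma\sqrt\alpha\|h\mathbf 1_{E^c}\|-\beta)+o(t)$. Letting $M\to\infty$ gives $\beta=0$.

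We may therefore define $\hat V=\beta/\sigma$, with $\hat V=0$ if $\beta=0$, and
\[
P=\E|BW|^s>0,\qquad \hat P=\tfrac{\hat\nu\varepsilon}{s}P^{1/s-1},\qquad\hat a=\kappa+\hat Va,\qquad V=b/\hat\sigma .
\]

\emph{Step 3: optimality in $W$.} The concave functions $t^{1/2}$ and $t^{1/s}$ lie below their tangents. So for all $W'$, with equality at $W'=W$,
\[
\beta\|W'-a\Theta\|\le\tfrac12\hat V\|W'-a\Theta\|^2+\text{const},\qquad
\hat\nu\varepsilon\|BW'\|_{L^s}\le\hat P\,\E|BW'|^s+\text{const}.
\]
Hence $W$ minimizes $\E[\varphi(W')-\Gamma W']$, with $\varphi$ and $\Gamma$ as in \eqref{eq:phi} and \eqref{eq:WZ}. It then minimizes the integrand almost surely. Otherwise some rational constant would do better on an event of positive probability on which $A,B,\Gamma$ are bounded.

Given $(\Theta,A,B)$, the variable $\Gamma$ is unbounded. So $\varphi$ is not a multiple of $|u|$, or the integrand would be unbounded below with positive probability. By \eqref{eq:phi}, $\varphi$ is thus strictly convex and superlinear. It follows that $W=f_w(\Gamma)$, with $f_w$ non-decreasing and non-constant. Conditioning on $(\Theta,A,B)$ gives $b=\E[\xi W]>0$. Therefore $V>0$ and $\sigma\ge\|W^\perp\|\ge b>0$.

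\emph{Step 4: optimality in $Z,a,\sigma,\nu$.} As $\hat\sigma>0$, we have $\sqrt\alpha\|Z-Y\|=b>0$. The same tangent argument shows that $Z$ minimizes $g(z)+(z-Y)^2/(2V)$ pointwise. So $Z=Y+VU$ with $U=f(Y)$, and $\hat\sigma^2=\alpha\E U^2$. Both $L^2$ norms in $\mathcal H$ are nonzero at $X$, so we may differentiate in $a,\sigma,\nu$:
\[
\kappa=\alpha\E[TU],\qquad\beta=-\alpha\E[hU],\qquad\hat\nu=\alpha\E U .
\]
Since $\sigma>0$ and $f$ is non-negative, non-increasing and non-constant, $\beta$ and $\hat\nu$ are positive. Hence $\hat V>0$, $\sigma=\|W^\perp\|$ and $\nu=\varepsilon P^{1/s}$. All of \eqref{eq:prior}--\eqref{eq:channel} now hold.
\end{proof}

\subsection{Passage to the High-Dimensional Limit}

\paragraph{Problem simplification.} In the Mahalanobis case, pass to the common eigenbasis and multiply the $j$th coordinates of $\w$ and $\wstar$ by $\sqrt{\omega_j}$. Dividing those of $\x_i$ by $\sqrt{\omega_j}$ makes the covariates isotropic. Since $g$ is non-increasing, the inner maximum in \eqref{eq:risk} is given by the dual norm. In both settings we obtain $\mathcal L(\w)/d=J_d(\w,\z(\w))$, where
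\begin{gather*}
J_d(\w,\z)=\frac\lambda d\sum_j|A_jw_j|^r+\frac1d\sum_ig(z_i),\\
z_i(\w)=\frac{y_i\langle\x_i,\w\rangle}{\sqrt d}-\nu(\w),\qquad
\nu(\w)=\varepsilon\Big(\frac1d\sum_j|B_jw_j|^s\Big)^{1/s}.
\end{gather*}
The weights $A_j,B_j$ equal $1$ or are given by \eqref{eq:weights}, except that we absorb the factor $1+o(1)$ in $\varepsilon_d$ into $B_j$. Put $\rho_d=|\wstar|^2/d$, $\bs\theta=\wstar/\sqrt{\rho_d}$, $t_i=y_i\langle\x_i,\bs\theta\rangle/\sqrt d$, and
\[
a(\w)=\frac{\langle\bs\theta,\w\rangle}{d},\qquad
\bs v(\w)=\frac{\w-a(\w)\bs\theta}{\sqrt d},\qquad\sigma(\w)=|\bs v(\w)|,\qquad
S(\w)=\big(a(\w),\sigma(\w),\nu(\w)\big).
\]
The labels do not depend on the part of $\x_i$ orthogonal to $\bs\theta$. Hence
\begin{equation}\label{eq:margin}
\z(\w)=a(\w)\bs t+\bs G\bs v(\w)-\nu(\w)\bs 1
\end{equation}
for a standard Gaussian matrix $\bs G$ independent of $(\wstar,\bs t)$. We apply Lemma~\ref{lem:gordon} conditionally on $(\wstar,\bs t)$.

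\paragraph{Vectors as random variables.} By the law of large numbers, the empirical laws of $(\theta_j,\xi_j,A_j,B_j)$ and of $(t_i,h_i)$ tend in probability to the laws of $(\Theta,\xi,A,B)$ and $(T,h)$. The empirical second moments of $\theta_j,\xi_j,t_i,h_i$ converge as well. No continuity of $P_{\rm out}$ is needed, because $\mathcal N(0,\rho_d)\to\mathcal N(0,\rho)$ in total variation. Convergence in probability can be checked along sub-subsequences, so we may assume that these limits hold almost surely.

Fix such a realization. By Skorokhod's representation, realized on $\Omega$ with its spare uniform variable, there are random indices $\mathsf j=\mathsf j_d$ and $\mathsf i=\mathsf i_d$, uniform on $[d]$ and $[n]$, with
\[
(\theta_{\mathsf j},t_{\mathsf i},\xi_{\mathsf j},h_{\mathsf i},A_{\mathsf j},B_{\mathsf j})\to(\Theta,T,\xi,h,A,B)\quad\text{in probability on }\Omega .
\]
The first four converge in $L^2$, since their second moments converge. With $\alpha_d=n/d$, these are data as in Lemma~\ref{lem:compact}; let $\C_d$ be their cone. To vectors $(\w,\z)$ associate the point $X_d=(w_{\mathsf j},z_{\mathsf i},S(\w))$. Its cost is $J_d(\w,\z)$, and it satisfies the first three constraints in \eqref{eq:cone} with equality. Multiplying the fourth by $\sqrt d$ gives
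\begin{equation}\label{eq:dictionary}
X_d\in\C_d\iff\big|\bs e-|\bs v|\bs h\big|\le\langle\bs\xi,\bs v\rangle,\qquad
\text{where }\bs v=\bs v(\w),\ \ \bs e=\z-a(\w)\bs t+\nu(\w)\bs 1 .
\end{equation}
This is the condition that defines $\mathsf H'$.

\begin{lemma}\label{lem:conv}
Suppose that $J$ has a unique minimizer $X=(W,Z,a,\sigma,\nu)$ on $\C$, which is either $0$ or arises from a solution of the equations. Then $\mathcal L$ has a minimizer with probability tending to one, and $S(\what)\to S(X)$ in probability, uniformly over minimizers.
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$. Let $L=|S(X)|+1$ and $Q=\{u\in\RR^3:|u|\le L,\ |u-S(X)|\ge\eta\}$. By Lemma~\ref{lem:compact} and uniqueness, there is $c>J(X)$ such that
\begin{equation}\label{eq:sep}
\text{no }X'\in\C\text{ has both }S(X')\in Q\text{ and }J(X')\le c .
\end{equation}
We study the closed convex set $\mathcal W=\{\w:\mathcal L(\w)\le cd\}$.

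\emph{Step 1: with high probability, $S(\mathcal W)$ avoids $Q$.} Let $K$ be the set of pairs $(\bs v,\bs e)$ in \eqref{eq:dictionary} with $S(\w)\in Q$ and $J_d(\w,\z)\le c$. It is a continuous image of a closed set, hence a countable union of compact sets. If $S(\mathcal W)$ meets $Q$, then $\mathsf H(K)$ occurs, by \eqref{eq:margin}. If $\mathsf H'(K)$ occurred for infinitely many $d$, then \eqref{eq:dictionary} and Lemma~\ref{lem:compact} would contradict \eqref{eq:sep}. So $\PP(\mathsf H'(K))\to0$, and Lemma~\ref{lem:gordon}(i) proves the claim.

\emph{Step 2: with high probability, some $\w\in\mathcal W$ has $|S(\w)|\le L$.} If $X=0$, take $\w=0$. Otherwise $b>0$, and we first make the last constraint strict. Let
\[
F(t)=(1-\delta)\prox(t)+\delta\max(t,-M).
\]
Choose $M$ so that $\sqrt\alpha\|\max(Y,-M)-Y\|<b$. Since $g\circ F\le(1-\delta)g\circ\prox+\delta g(-M)$, a small enough $\delta>0$ gives
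\begin{equation}\label{eq:strict}
\sqrt\alpha\,\|F(Y)-Y\|<b,\qquad\lambda\E|AW|^r+\alpha\E g(F(Y))<c .
\end{equation}
Now let $K$ be the image, under the linear map $(\w,\z,\nu')\mapsto(\bs v(\w),\z-a(\w)\bs t+\nu'\bs 1)$, of the compact convex set
\[
\big\{\nu(\w)\le\nu',\quad|\w|^2/d+\nu'^2\le L^2,\quad|\z|^2/n\le\|F(Y)\|^2+1,\quad J_d(\w,\z)\le c\big\}.
\]
Note that $|S(\w)|^2=|\w|^2/d+\nu(\w)^2$. To verify $\mathsf H'(K)$, take
\[
w_j=f_w(\hat a\theta_j+\hat\sigma\xi_j),\qquad\nu'=\nu(\w),\qquad z_i=F\big(a(\w)t_i+\sigma(\w)h_i-\nu(\w)\big),
\]
where $f_w$ is formed with the weights $A_j,B_j$. On $\Omega$ we have $w_{\mathsf j}\to W$ in probability. By \eqref{eq:growth}, each of the three terms of $\varphi(w_{\mathsf j})$ is uniformly integrable. As $\hat P,\hat V>0$, it follows that $w_{\mathsf j}\to W$ in $L^2$, that $S(\w)\to S(X)$, and that the penalty converges to $\lambda\E|AW|^r$. The map $F$ is Lipschitz, and $g\circ F$ grows at most quadratically by \eqref{eq:growth}. So $z_{\mathsf i}\to F(Y)$ in $L^2$ and $\E g(z_{\mathsf i})\to\E g(F(Y))$.

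By \eqref{eq:strict} and \eqref{eq:dictionary}, $\mathsf H'(K)$ thus holds for all large $d$. Lemma~\ref{lem:gordon}(ii) gives $\PP(\mathsf H(K))\to1$. On $\mathsf H(K)$, some triple in the set above has $\z=\z(\w)-(\nu'-\nu(\w))\bs 1$, by \eqref{eq:margin}. Since $g$ is non-increasing, this $\w$ lies in $\mathcal W$, and $|S(\w)|\le L$.

\emph{Step 3: conclusion.} The complement of $Q$ is the disjoint union of the open sets $\{|u-S(X)|<\eta\}$ and $\{|u|>L\}$. The set $S(\mathcal W)$ is connected, so by Steps 1 and 2 it lies in the first with high probability. Then $\mathcal W$ is nonempty and compact. Hence $\mathcal L$ has minimizers, and each satisfies $|S(\what)-S(X)|<\eta$.
\end{proof}

\subsection{Error Metrics and End of the Proof}

\begin{proof}[Proof of Theorems \ref{thm:errors}--\ref{thm:eqsM}]
If the problem is regular, Lemma~\ref{lem:exist} provides a solution of the equations, and Lemma~\ref{lem:unique} shows that it is unique. Conversely, suppose there is a solution. By Lemma~\ref{lem:unique}, $J$ has a unique minimizer, which is nonzero. Adding to it a nonzero point of $\C$ with $\lambda W=0$ and $Z\ge0$ would give a second minimizer. So the problem is regular. In the collapsed case there is thus no solution, and by Lemma~\ref{lem:exist} the only minimizer is $0$.

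Lemma~\ref{lem:conv} therefore applies in the regular and the collapsed case. It gives the limits of the three summary statistics, which equal
\[
\sqrt{\rho_d}\,a(\what),\qquad a(\what)^2+\sigma(\what)^2,\qquad(1+o(1))\,(\nu(\what)/\varepsilon)^s .
\]

It remains to compute the errors in the regular case. Write $m_d,q_d$ for the first two statistics. For a fresh sample, the teacher and student fields $(z_\star,z)$ are centered Gaussian, with variances $\rho_d,q_d$ and covariance $m_d$. We have $E_{\rm gen}=\PP(yz<0)$ and $E_{\rm bnd}=\PP(0<yz<\nu(\what))$. For the probit channel, $y$ is the sign of a Gaussian whose correlation with $z$ is $m_d/\sqrt{(\rho_d+\tau^2)q_d}$. By rotational invariance in the plane, $E_{\rm gen}$ is the arccosine of this number divided by $\pi$. By symmetry, the density of $yz/\sqrt{q_d}$ at $u$ is
\[
2\,\PP(y=1\mid z=\sqrt{q_d}\,u)\,\frac{e^{-u^2/2}}{\sqrt{2\pi}}
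=\erfc\bigg(\frac{-m_du/\sqrt{q_d}}{\sqrt{2(\rho_d+\tau^2-m_d^2/q_d)}}\bigg)\frac{e^{-u^2/2}}{\sqrt{2\pi}} .
\]
Since $q^\star>(m^\star)^2/\rho$, the limits \eqref{eq:gen} and \eqref{eq:bnd} follow by continuity.
\end{proof}

\section{The Collapse Threshold}\label{app:threshold}

\begin{proof}[Proof of Proposition~\ref{prop:threshold}]
As $\lambda>0$, the problem is regular if and only if some $X\in\C$ has $J(X)<J(0)$. Let $k=|g'(0)|>0$ and
\[
\psi(W)=\ell\,\E|W|+\varepsilon\|W\|_{L^s}-\E[RW].
\]
On $\C$ we have $\E Z\le\E Y+b/\sqrt\alpha\le\E[RW]-\varepsilon\|W\|_{L^s}$. With $g(z)\ge g(0)-kz$, this gives $J(X)-J(0)\ge\alpha k\,\psi(W)$. If $\varepsilon\ge\|(|R|-\ell)_+\|_{L^p}$, H\"older's inequality gives $\psi\ge0$, so $0$ is a minimizer.

Otherwise, the converse of H\"older's inequality provides a bounded function $W$ of $(\Theta,\xi)$ with $\psi(W)<0$. If $\E[\xi W]<0$, replacing $\xi$ by $-\xi$ in $W$ decreases $\psi$. After adding a small multiple of $\sign\xi$, we may thus assume $b>0$. Define $a,\sigma,\nu$ by equality in \eqref{eq:cone}. Bounded variables are dense in the ball $\sqrt\alpha\|Z-Y\|\le b$, which contains $Y+b/\sqrt\alpha$. So some bounded $Z$ in this ball has $\E Z>\ell\,\E|W|$. The right derivative of $t\mapsto J(tX)$ at $0$ is then $\alpha k(\ell\,\E|W|-\E Z)<0$.
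\end{proof}

\end{document}
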